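\documentclass{amsart}
\usepackage{amssymb,amsmath,fullpage,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ve}{\varepsilon}
\newcommand{\hh}{\mathsf{h}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{Weighted Low-rank Approximation is $\exists\mathbb{R}$-hard to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

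\begin{abstract}
We prove that the optimal value of the weighted low-rank approximation problem is $\ER$-hard to approximate within an additive constant. This holds for every fixed rank $k\geq 3$, with binary weights and data in $\{0,\pm1,\pm2\}$. For $k\leq 2$, the same task is in $\NP$. We also construct instances with $N$ observed entries that have an exact completion of rank $k$, although every matrix of rank at most $k$ whose mean squared error is below a constant has an entry larger than $2^{2^{N^{0.99}}}$. So a regularization parameter must be doubly exponentially small in the worst case, even for constant accuracy. Both lower bounds survive perturbations of the data of constant size.
\end{abstract}

\maketitle

\section{Introduction}\label{sec-intro}

The subject of this paper is the cost of solving the following problem to low accuracy.

\begin{problem}[Weighted Low-Rank Approximation]\label{prob-WLRA}
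The input consists of:
\begin{enumerate}
\item a positive integer $k$,
\item a data matrix $A=[a_{i,j}]\in\R^{m\times n}$,
\item non-negative weights $w_{i,j}$ that add up to $1$.
\end{enumerate}
For $P=[p_{i,j}]\in\R^{m\times n}$, put $\hat F(P)=\sum_{i,j}w_{i,j}(a_{i,j}-p_{i,j})^2$. Determine
\[
\OPT=\inf\{\hat F(P)~|~P\in\R^{m\times n},~\rank P\leq k\}.
\]
\end{problem}

The entries of positive weight are called observed. If they all have the same weight, then the weights are called binary, and Problem \ref{prob-WLRA} is least squares matrix completion.

When some entries are unobserved, the sublevel sets of $\hat F$ need not be compact. Algorithms are therefore usually applied to a regularized problem. One choice is to write $P=XY^T$ and add $\lambda(\|X\|_F^2+\|Y\|_F^2)$ to $\hat F$ (see, for example, \cite{BWZ}). Xu, Yang and Wu \cite{XYW} use the following one.

\begin{problem}[Regularized Weighted Low-Rank Approximation]\label{prob-RWLRA}
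Given the input of Problem \ref{prob-WLRA} and a number $\lambda>0$, minimize $\hat F(P)+\lambda\|P\|_F^2$ subject to $\rank P\leq k$.
\end{problem}

They run a stochastic gradient descent on a product of two Stiefel manifolds and $\R^k$, and show that the penalty confines the iterates to a ball of radius $O(\lambda^{-1/2})$. Their step sizes do not shrink as $\lambda\to0^+$ (\cite[Remark 3.15]{XYW}), and their experiments take $\lambda$ small and judge the output by $\hat F$. This raises two questions. How large must a confinement be in order to contain a good solution of Problem \ref{prob-WLRA}? And is Problem \ref{prob-WLRA} harder to approximate than its confined versions?

We show that the radius must be doubly exponential, and that the answer to the second question is yes unless $\NP=\ER$. Here $\ER$ is the class of problems that reduce in polynomial time to the solvability of polynomial systems over $\R$. It contains $\NP$, and the inclusion is generally believed to be strict (\cite{SCM}).

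Earlier hardness results are of two kinds. The first kind concerns $\NP$. Peeters \cite{Peeters} proved $\NP$-hardness of exact completion in rank three, and Gillis and Glineur \cite{GG} proved it for Problem \ref{prob-WLRA} in rank one, at an accuracy that decreases with the size of the matrix. Hardt, Meka, Raghavendra and Weitz \cite{HMRW} and Chawin and Haviv \cite{CH} allow errors and a larger rank, but require the completion to be bounded or positive semidefinite. The second kind gives $\ER$-hardness for exact rank constraints (\cite{BCP}, \cite{SCM}) and goes back to Mn\"ev \cite{Mnev}. It gives no useful additive gap, since an instance without an exact completion can have $\OPT$ extremely small or zero. For a number of problems, $\ER$-hardness indeed disappears once a little error or noise is allowed (\cite{EHM}). This happens for Problem \ref{prob-RWLRA}, where rounded factors of a minimizer certify the optimal value from above to any given accuracy.

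The closest earlier result is the recent PCP theorem of Stade \cite{Stade}, which we use. It says that maximizing the number of satisfied real equations is $\ER$-hard to approximate. Related geometric problems are studied in \cite{DHKMV}. In Stade's theorem, an equation counts only if it holds exactly. In Problem \ref{prob-WLRA}, every entry may carry an error of constant size, and the main work is to recover exact arithmetic from such entries.

\textbf{Overview and main contributions.}
Section \ref{sec-simulation} states Theorem \ref{thm-simulation}, which simulates real equations by inexact matrix completion. As in the von Staudt constructions used in \cite{Mnev}, rows and columns are lines and points of the projective plane. An observed zero forces a point to lie near a line, up to an angle equal to the error divided by the lengths of the two vectors. Thus long rows give precise incidences. Gaining precision from a large scale is known for unrestricted polynomial systems (\cite{DFMS}). The difficulty here is that the lengths cannot be prescribed, since the data are bounded and there are no coefficients to choose. We make the lengths of the rows depend on a variable $\tau$ of the simulated system itself. All equations then hold up to an error $|\tau|/100$, whatever value $\tau$ takes.

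In Section \ref{sec-complexity}, we use these equations to force $\tau$ to be doubly exponentially small, even if a constant fraction of them is discarded. This leads to Theorem \ref{thm-main}, our main result: for each $k\geq3$, it is $\ER$-hard to distinguish instances with an exact completion from instances whose optimal value exceeds a positive constant. Theorem \ref{thm-rank-two} shows that three is the least such rank unless $\NP=\ER$.

Section \ref{sec-confinement} gives unconditional lower bounds. Theorem \ref{thm-norm} shows that constant accuracy can require doubly exponential entries, and Proposition \ref{prop-upper} shows that this is nearly the worst possible. On the instances of Theorem \ref{thm-norm}, the algorithm of \cite{XYW} needs triply exponentially many iterations for every choice of $\lambda$. Appendices \ref{app-A}, \ref{app-B} and \ref{app-C} contain the proofs for Sections \ref{sec-simulation}, \ref{sec-complexity} and \ref{sec-confinement}.

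\section{Real Arithmetic in Inexact Matrix Completion}\label{sec-simulation}

\subsection{Some Basic Notions}

All of our lower bounds hold for the following special instances of Problem \ref{prob-WLRA}.

\begin{definition}\label{def-rating}
A \emph{rating instance} is an instance with binary weights in which every observed entry lies in $\{0,\pm1,\pm2\}$ and every row and every column contains an observed entry. We write $N$ for the number of observed entries. A matrix $P$ of rank at most $k$ is an \emph{$\ve$-fit} if $|a_{i,j}-p_{i,j}|>\ve$ for fewer than $\ve N$ observed entries. It is an \emph{exact completion} if $\hat F(P)=0$.
\end{definition}

For a rating instance, $\hat F$ is the mean squared error and $\hat F(0)\leq4$. Moreover, for $\rank P\leq k$,
\begin{equation}\label{eq-fit}
\hat F(P)\geq\ve^3\quad\text{if $P$ is not an $\ve$-fit.}
\end{equation}
Next we describe the systems of equations to be simulated.

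\begin{definition}\label{def-test}
Fix a finite set of variables, one of which is called $\tau$. An \emph{equation} has the form $xy=z$ or $x+y=1$, where $x,y,z$ are variables that need not be distinct. A \emph{test} is a set of at most $25$ equations, and a \emph{test system} is a list of tests, possibly with repetitions.
\begin{itemize}
\item A \emph{solution} is an assignment of values in $[0,1]$, with $\tau>0$, that satisfies all equations.
\item An assignment \emph{nearly satisfies} a test if all its values lie in $[-1.1,1.1]$, it has $\tau\neq0$, and the two sides of each equation of the test differ by at most $|\tau|/100$.
\end{itemize}
\end{definition}

\subsection{A Simulation Theorem}

\begin{theorem}\label{thm-simulation}
For each $k\geq3$, there are constants $\delta>0$ and $K\geq1$ and a polynomial-time algorithm with the following properties. Given a test system, the algorithm outputs a rating instance whose observed entries are partitioned into non-empty blocks, one for each test in the list, with at most $K$ entries in each block. Furthermore:
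\begin{enumerate}
\item If the system has a solution, then the instance has an exact completion.
\item Let $\rank P\leq k$. Call a test \emph{good} if $|a_{i,j}-p_{i,j}|\leq\delta$ throughout its block, and assume that some test is good. Then there is one assignment that nearly satisfies all good tests. For this assignment,
\begin{equation}\label{eq-large-entry}
\max_{i,j}|p_{i,j}|\geq\frac{1}{2|\tau|}.
\end{equation}
\end{enumerate}
\end{theorem}

The constant $\delta$ does not depend on the size of the system, and no bound on $P$ is assumed. The proof is in Appendix \ref{app-A}.

\section{The Complexity of Problem \ref{prob-WLRA}}\label{sec-complexity}

To apply Theorem \ref{thm-simulation}, we need tests that make $\tau$ small. They are based on repeated squaring, which is also the source of doubly exponential coordinates for order types (\cite{GPS}). The proofs for this section are in Appendix \ref{app-B}.

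\begin{definition}\label{def-squaring}
For $\ell\geq1$, identify $\{0,1\}^\ell$ with $\{0,\dots,2^\ell-1\}$, the first bit being the most significant. Take a variable $\xi_i$ for each $i\in\{0,1\}^\ell$. For $i<j$, the \emph{squaring test} $T_{i,j}$ consists of
\[
a+b=1,\qquad ab=\xi_i,\qquad \xi_i\xi_i=c,\qquad cr=\xi_j,\qquad \xi_jr'=\tau,
\]
where $a,b,c,r,r'$ are new variables for each pair $(i,j)$. A \emph{path of length $d$} is a sequence of pairs $(i_0,i_1),(i_1,i_2),\dots,(i_{d-1},i_d)$ with $i_0<\dots<i_d$.
\end{definition}

\begin{lemma}\label{lemma-squaring}
The tests $T_{i,j}$ have a common solution. If an assignment nearly satisfies the squaring tests along a path of length $d\geq1$, then $|\tau|\leq2^{-2^d}$.
\end{lemma}

A single path is not enough, because an $\ve$-fit may cut it into short pieces. We need depth-robust graphs in the sense of Erd\H{o}s, Graham and Szemer\'edi \cite{EGS} and Schnitger \cite{Schnitger}. The version below uses a multi-scale graph like the one in \cite{GMR}. It is not new in substance, but we include a short proof.

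\begin{definition}\label{def-robust}
A list of pairs is \emph{$(\beta,d)$-robust} if it still contains a path of length at least $d$ after any deletion of at most a fraction $\beta$ of its members. Let $\Pi_\ell$ be the list of $\ell4^\ell$ pairs that contains, for each $h\in\{1,\dots,\ell\}$ and all $u,v\in\{0,1\}^\ell$, the pair
\[
i=(u_1,\dots,u_{h-1},0,u_{h+1},\dots,u_\ell),\qquad j=(u_1,\dots,u_{h-1},1,v_{h+1},\dots,v_\ell).
\]
\end{definition}

\begin{lemma}\label{lemma-robust}
Let $0<\beta\leq\frac14$ and $d=2^{(1-\hh(\sqrt\beta))\ell}-1$, where $\hh$ is the binary entropy function. Then $\Pi_\ell$ is $(\beta,d)$-robust. There is also a $(\beta/2,d)$-robust list with $\lceil2\ell2^\ell/\beta^2\rceil$ members.
\end{lemma}

An instance of ETR-INV is a list of constraints of the forms $X=1$, $XY=1$ and $X+Y=Z$ on variables ranging over $[\frac12,2]$. Its satisfiability is $\ER$-complete (\cite{AAM}). We start from the gap version.

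\begin{theorem}[{Stade \cite[Theorem 2]{Stade}}]\label{thm-Stade}
There is a constant $c_0<1$ such that it is $\ER$-hard to distinguish satisfiable instances of ETR-INV from instances in which no assignment in $[\frac12,2]$ satisfies more than a fraction $c_0$ of the constraints.
\end{theorem}

We can now state the main result.

\begin{theorem}\label{thm-main}
For each $k\geq3$, there is a constant $\ve>0$ such that it is $\ER$-hard to distinguish the following two kinds of rating instances:
\begin{enumerate}
\item instances that have an exact completion, so that $\OPT=0$;
\item instances that have no $\ve$-fit, so that $\OPT\geq\ve^3$.
\end{enumerate}
\end{theorem}

The existence of an exact completion is an existential sentence over $\R$, so this gap problem is $\ER$-complete. Unless $\NP=\ER$, there is no certificate of polynomial size, checkable in polynomial time, for the inequality $\OPT<\ve^3$ on instances with $\OPT=0$. This applies to every way of encoding a solution. Since the theorem is stated for $\ve$-fits, it also covers other losses, such as the absolute error and the Huber loss.

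\begin{remark}\label{rk-no-PCP}
Theorem \ref{thm-Stade} is needed only to make the fraction of missed entries constant. With \cite{AAM} in its place, the same proof shows that it is $\ER$-hard to distinguish instances with an exact completion from instances in which every matrix of rank at most $k$ misses some observed entry by more than $\delta$. No other result of this paper uses Theorem \ref{thm-Stade}.
\end{remark}

Below rank three, short certificates exist for arbitrary weights and even for exponentially small gaps.

\begin{theorem}\label{thm-rank-two}
Let $k\in\{1,2\}$. There is a non-deterministic polynomial-time algorithm that, given rational data, rational weights and rational numbers $q\geq0$ and $\ve>0$ in binary, accepts if $\OPT\leq q$ and rejects if $\OPT\geq q+\ve$.
\end{theorem}

\section{Regularization and Confinement for Problem \ref{prob-WLRA}}\label{sec-confinement}

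The results of this section use no hypothesis from complexity theory. They are proved in Appendix \ref{app-C}.

\begin{theorem}\label{thm-norm}
For each $k\geq3$ and $0<\theta<1$, there are a constant $\ve>0$ and rating instances with arbitrarily large $N$ such that:
\begin{enumerate}
\item there is an exact completion;
\item every $\ve$-fit, and hence every $P$ with $\rank P\leq k$ and $\hat F(P)<\ve^3$, has an entry of absolute value greater than $B=2^{2^{N^\theta}}$.
\end{enumerate}
\end{theorem}

Standard bounds from real algebraic geometry show that $\theta$ cannot exceed $1$.

\begin{proposition}\label{prop-upper}
There is an absolute constant $C_1$ with the following property. For a rating instance and an integer $r\geq1$, put $B'=(2r)^{2^{C_1kN}}$. Then some $P$ of rank at most $k$ satisfies $\hat F(P)\leq\OPT+1/r$ and $\|P\|_F^2\leq B'$. If $\lambda\leq1/(rB')$, then every minimizer of Problem \ref{prob-RWLRA} satisfies $\hat F\leq\OPT+2/r$.
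\end{proposition}

The stochastic gradient descent of \cite{XYW} has iterates $P_t=U_t\diag(\mathbf x_t)V_t^T$, where $U_t$ and $V_t$ have $k$ orthonormal columns. It samples an observed entry $(i,j)$ and takes a gradient step of size $\eta_t$ for $(a_{i,j}-p_{i,j})^2+\lambda\|\mathbf x\|^2$. The matrices $U_t$ and $V_t$ are updated by a retraction, and $\mathbf x_t$ is updated by addition. In \cite[Algorithm 3.13]{XYW},
\begin{equation}\label{eq-steps}
\eta_t=\frac1{(t+1)\Phi_{\min}}\quad\text{with}\quad\Phi_{\min}\geq(1+\lambda)\max_{i,j}a_{i,j}^2.
\end{equation}

\begin{corollary}\label{cor-SGD}
The following hold on the instances of Theorem \ref{thm-norm}.
\begin{enumerate}
\item If $\lambda\geq4/B$, then every global minimizer of Problem \ref{prob-RWLRA} satisfies $\hat F\geq\OPT+\ve^3$. The same is true for the penalty $\lambda(\|X\|_F^2+\|Y\|_F^2)$.
\item Let $\lambda\geq0$ and $0\leq\eta_t\leq1/(1+\lambda)$ for all $t$. For every sequence of samples, $\hat F(P_T)<\ve^3$ implies $T\geq(B-\|\mathbf x_0\|)/4$. With the step sizes \eqref{eq-steps} and $T\geq1$, it implies $T\geq\exp(B-\|\mathbf x_0\|-1)$.
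\end{enumerate}
\end{corollary}

\begin{remark}\label{rk-noise}
Theorems \ref{thm-main} and \ref{thm-norm} are stable under noise. A change of the observed data with mean square at most $\ve^3/16$ changes $\sqrt{\hat F}$ by at most $\ve^{3/2}/4$ everywhere. So the values $0$ and $\geq\ve^3$ in these theorems become $\leq\ve^3/16$ and $\geq9\ve^3/16$. On the other hand, $\ve$ is small and has not been optimized, and the patterns of observed entries are worst-case. We make no claim about uniformly sampled entries, or about solutions of rank greater than $k$.
\end{remark}

\appendix

\section{Proofs for the Results of Section \ref{sec-simulation}}\label{app-A}

\subsection{The Construction}
Discard variables other than $\tau$ that occur in no test. Introduce a variable $\bar\tau$ and add the equation $\tau+\bar\tau=1$ to every test. Regard $\R^3$ as the span of the first three standard basis vectors of $\R^k$, and put
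\[
\Lambda=\{0,\pm1,\pm2\}^3\setminus\{0\},\qquad\Lambda^+=\Lambda\cup\{e_4,\dots,e_k\}.
\]
The following columns are shared by all blocks: a \emph{frame column} $C_a$ for each $a\in\Lambda^+$, a column $D_x$ for each variable $x$, and one more column $G$. We also write $D_0=C_{e_3}$ and $D_1=C_{(1,1,1)}$. Every other column, and every row, is created anew for a single block.

In the list below, $X\cdot Y=a$ means that the entry in row $X$ and column $Y$ is observed and equals $a$. The notation $X\perp Y,Y',\dots$ means that these entries are observed and equal $0$. The block of a test has five parts.

\begin{enumerate}[(I)]
\item \emph{Frame.} Create a \emph{frame row} $R_a$ for each $a\in\Lambda^+$. Set $R_a\cdot C_b=\langle a,b\rangle$ whenever $a$ or $b$ is a standard basis vector.

\item \emph{Range.} For each variable $x$ of the test, set $R_{e_3}\cdot D_x=1$ and $R_{(1,-1,0)}\perp D_x$. Create columns $Q_1,Q_2,Q_3$ and rows $S_1,S_2,S_3$ with $R_{(1,1,1)}\cdot Q_l=1$ for $l=1,2,3$ and
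\begin{align*}
R_{e_2}&\perp Q_1, & S_1&\perp C_{(0,2,-1)},Q_1,Q_3, & S_1\cdot C_{(-1,1,0)}&=1,\\
R_{e_1}&\perp Q_2, & S_2&\perp C_{(2,0,-1)},Q_2,Q_3, & S_2\cdot C_{(1,-1,0)}&=1,\\
R_{e_3}&\perp Q_3, & S_3&\perp Q_1,Q_2,D_x, & S_3\cdot C_{(1,1,0)}&=1.
\end{align*}

\item \emph{Scale.} Create rows $Z_1,Z_2,Z_3$ with
\begin{align*}
Z_1&\perp C_{e_2},D_0, & Z_1\cdot D_\tau&=1, & Z_1\cdot G&=1,\\
Z_2&\perp C_{e_1},D_0, & Z_2\cdot D_\tau&=1, & Z_2\cdot G&=-2,\\
Z_3&\perp C_{e_2},D_1, & Z_3\cdot D_{\bar\tau}&=1, & Z_3\cdot G&=-1.
\end{align*}

\item \emph{Arithmetic.} To \emph{join} columns $Y,Y',Y''$ means to create a row $L$ with $L\perp Y,Y',Y''$ and $L\cdot G=1$. Suppose that each of $x,y$ is a variable or one of the symbols $0,1$. To \emph{create $E_{x,y}$} means to create a column with $R_{e_3}\cdot E_{x,y}=1$, to join $C_{e_2},D_x,E_{x,y}$, and to join $C_{e_1},D_y,E_{x,y}$. Now do the following.
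\begin{itemize}
\item For each variable $x$ of the test, join $D_0,D_1,D_x$.
\item For each equation $xy=z$, create $E_{1,x}$ and $E_{y,z}$, and join $D_0,E_{1,x},E_{y,z}$.
\item For each equation $x+y=1$, create $E_{1,0}$, $E_{0,1}$ and $E_{x,y}$, and join them.
\end{itemize}

\item \emph{Padding.} For $4\leq l\leq k$, set $X\perp C_{e_l}$ for each row $X$ created in (II)--(IV). Set $R_{e_l}\perp Y$ for each column $Y$ used in (II)--(IV) that is not a frame column.
\end{enumerate}

No entry is specified twice. The blocks have disjoint sets of rows, and their sizes are bounded by a constant $K$ that depends only on $k$. The result is a rating instance, and it can be written down in polynomial time.

\subsection{Exact Completions}

\begin{proof}[Proof of Theorem \ref{thm-simulation}(1)]
Extend the solution by $\bar\tau=1-\tau$. We assign a vector in $\R^k$ to each row and column, and let $P$ be the matrix of their dot products. Put $R_a=C_a=a$. All other vectors will lie in $\R^3$, so (I) and (V) hold. Put
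\[
D_x=(x,x,1),\qquad E_{x,y}=(x,y,1),\qquad G=\tau\,(1,-2,0),\qquad Z_l=z_l/\tau,
\]
where
\begin{equation}\label{eq-z}
z_1=(1,0,0),\qquad z_2=(0,1,0),\qquad z_3=(-1,0,1).
\end{equation}
Then (III) holds.

For (II), use $x\in[0,1]$ to choose $s,t\geq0$ with $s^2+t^2=1$ and $2st=x$. The vectors
\begin{equation}\label{eq-conic}
\begin{aligned}
Q_1&=(2s,0,t), & Q_2&=(0,2t,s), & Q_3&=(s,t,0),\\
S_1&=(-t,s,2s), & S_2&=(t,-s,2t), & S_3&=(t^2,s^2,-2st)
\end{aligned}
\end{equation}
give all the required zeros. Each of them is required to have product $1$ with exactly one frame vector. That product is positive, so we can rescale to make it $1$.

In (IV), each joined triple is orthogonal to one of
\[
(1,-1,0),\qquad(1,0,-x),\qquad(0,1,-y),\qquad(x,-1,0),\qquad(1,1,-1).
\]
The products of these vectors with $G$ are $3\tau$, $\tau$, $-2\tau$, $(x+2)\tau$ and $-\tau$. None is zero, so a suitable multiple serves as $L$.
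\end{proof}

\subsection{Inexact Completions}
Let $P$ be as in Theorem \ref{thm-simulation}(2). Write its entries as dot products of vectors in $\R^k$, and denote the vector of a row or column by the name of that row or column. In this subsection, all constants in $O(\cdot)$ depend only on $k$, and $\delta$ is sufficiently small in terms of $k$. We only consider rows and columns used by good tests.

\begin{lemma}\label{lemma-coordinates}
After a change of basis common to all tests, followed by deletion of the last $k-3$ coordinates, the following hold.
\begin{enumerate}
\item $R_a=a+O(\delta)$ and $C_a=a+O(\delta)$ for $a\in\Lambda$. Moreover, $D_1=(1,1,1)$, and $C_{e_l}$ is a multiple of $e_l$ for $l=1,2,3$.
\item Every entry of (II)--(IV), with row $u$, column $v$ and value $a$, satisfies
\begin{equation}\label{eq-entry}
u\cdot v=a+O(\delta)(1+\|v\|).
\end{equation}
\item The rows $S_l$, and all columns in (II)--(IV) other than $G$, have length at least a positive constant. In particular, the error in \eqref{eq-entry} is $O(\delta)\|v\|$ for every column other than $G$.
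\end{enumerate}
\end{lemma}

\begin{proof}
In a good test, the $k\times k$ matrix $[R_{e_i}\cdot C_{e_j}]$ is $I+O(\delta)$. So the vectors $C_{e_j}$ form a basis. Apply an invertible linear map to all columns, and its inverse transpose to all rows, so that $C_{e_j}=e_j$. By (I), we then have $R_a=a+O(\delta)$ for all $a\in\Lambda^+$ in every good test. The entries $R_{e_i}\cdot C_a$ in turn give $C_a=a+O(\delta)$. Rescale the first three coordinates of the columns by factors $1+O(\delta)$, and those of the rows by the inverse factors, so that $D_1$ begins with $(1,1,1)$. These choices depend only on shared columns. This proves (1).

Split each vector as $v=(v',v'')\in\R^3\times\R^{k-3}$. By (I) and (V), each row $u$ in (II)--(IV) has $u''=O(\delta)$. For each column $v$ in (II)--(IV), the entries $R_{e_l}\cdot v$ with $l\geq4$ give $\|v''\|=O(\delta)(1+\|v\|)$. Hence $\|v''\|=O(\delta)(1+\|v'\|)$. Dropping $u''\cdot v''$ from $u\cdot v$ gives (2).

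For frame columns, (3) follows from (1). Each of the other vectors in (3) has an observed product $1$ with a frame vector, which has bounded length. So (3) follows from (2).
\end{proof}

From now on, all vectors lie in $\R^3$. The next lemma defines the assignment. Geometrically, Part (II) forces $D_x$ to lie on a tangent of a fixed hyperbola, which keeps it away from infinity.

\begin{lemma}\label{lemma-range}
For each variable $x$ of a good test, there are numbers $x,x'\in[-1.1,1.1]$ and a scalar $d_x=1+O(\delta)$ such that $D_x=d_x\,(x,x',1)$.
\end{lemma}

\begin{proof}
Write $D_x=(v_1,v_2,v_3)$. We claim that $\max\{|v_1|,|v_2|\}\leq1.1|v_3|$ when $\delta$ is small enough. Otherwise, take a sequence of counterexamples with $\delta\to0$. Scale the seven vectors $D_x$, $Q_l$, $S_l$ to unit length and pass to a convergent subsequence. By Lemma \ref{lemma-coordinates}, the limits satisfy all zero relations of (II) exactly, with $R_a=C_a=a$. The limit of $D_x$ satisfies $\max\{|v_1|,|v_2|\}\geq1.1|v_3|$.

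In the limit, $Q_3=(s,t,0)$ with $s^2+t^2=1$. The vector $S_1$ is orthogonal to the independent vectors $Q_3$ and $(0,2,-1)$, so it is a non-zero multiple of $(-t,s,2s)$. Since $Q_1$ is orthogonal to $e_2$ and $S_1$, it is a non-zero multiple of $(2s,0,t)$. In the same way, $Q_2$ is a non-zero multiple of $(0,2t,s)$. The cross product of the last two vectors is $-2(t^2,s^2,-2st)\neq0$, so $S_3$ is a non-zero multiple of it. Now $v_1=v_2$, and $S_3\cdot D_x=0$ gives $v_1=2st\,v_3$. Thus $v_3\neq0$ and $|v_1|=|v_2|\leq|v_3|$. This contradiction proves the claim.

By the claim, $\|D_x\|\leq2|v_3|$. The entry $R_{e_3}\cdot D_x=1$ then gives $v_3=1+O(\delta)$.
\end{proof}

We assign the number $x$ of Lemma \ref{lemma-range} to the variable $x$. It depends only on the shared column $D_x$ and the common basis. Variables that occur in no good test get the value $0$. By Lemma \ref{lemma-coordinates}(1), the formula for $D_x$ also holds for the symbols $x=0,1$, with $x'=x$. Define
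\[
\gamma=\|G\|,\qquad\zeta=\delta\gamma,\qquad\mu=\max\{|\tau|,|\tau'|,|1-\bar\tau|\}\leq2.1.
\]

\begin{lemma}\label{lemma-scale}
We have $\tau\neq0$ and $\gamma=O(\mu)$, and Inequality \eqref{eq-large-entry} holds.
\end{lemma}

\begin{proof}
The vector $z_l$ of Equation \eqref{eq-z} is exactly orthogonal to the two columns in which (III) gives $Z_l$ a zero. These columns have bounded length and are uniformly independent. Hence $Z_l=\rho_lz_l+O(\delta)$ for some $\rho_l\in\R$. By Lemma \ref{lemma-range}, the entries of (III) in the columns $D_\tau$ and $D_{\bar\tau}$ give
\[
\rho_1\tau=1+O(\delta),\qquad\rho_2\tau'=1+O(\delta),\qquad\rho_3(1-\bar\tau)=1+O(\delta).
\]
So $\tau\neq0$ and $|\rho_l|\geq1/(2\mu)$. By \eqref{eq-entry}, the entries in the column $G$ give
\[
|\rho_l|\,|z_l\cdot G|\leq2+O(\delta)(1+\gamma).
\]
Since $z_1,z_2,z_3$ form a basis, $\gamma=O(\mu)(1+\delta\gamma)$. As $\mu\leq2.1$ and $\delta$ is small, we get $\gamma=O(\mu)$.

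The deleted coordinates of $C_{e_1}$ were zero. So the entry of $P$ in row $Z_1$ and column $C_{e_1}$ is $(1+O(\delta))(\rho_1+O(\delta))$. Since $|\tau|\leq1.1$, its absolute value is at least $1/(2|\tau|)$.
\end{proof}

In particular, $\gamma=O(1)$ and $\zeta=O(\delta)$.

\begin{lemma}\label{lemma-arithmetic}
In a good test, $x'=x+O(\zeta)$ for each variable $x$, and each equation holds up to an error $O(\zeta)$.
\end{lemma}

\begin{proof}
Let $L$ join $Y,Y',Y''$. Since $\gamma=O(1)$, we have $L\cdot G=1+O(\delta)$, and so $\|L\|\geq1/(2\gamma)$. By Lemma \ref{lemma-coordinates}(3), $L\cdot Y=O(\delta)\|Y\|$, and likewise for $Y'$ and $Y''$. Thus the unit vectors in the directions of $Y,Y',Y''$ have components $O(\zeta)$ along $L$. It follows that
\begin{equation}\label{eq-det}
\det(Y,Y',Y'')=O(\zeta)\,\|Y\|\,\|Y'\|\,\|Y''\|.
\end{equation}
This estimate is invariant under rescaling of the three columns.

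For the triple $D_0,D_1,D_x$, it gives $x'-x=O(\zeta)$. For a column $E_{x,y}=(v_1,v_2,v_3)$, the two joins that were made when it was created give
\[
v_1-xv_3=O(\zeta)\|E_{x,y}\|,\qquad v_2-y'v_3=O(\zeta)\|E_{x,y}\|.
\]
Since $\zeta=O(\delta)$ and $x,y'$ are bounded, $\|E_{x,y}\|=O(|v_3|)$. Therefore $v_3\neq0$ and $E_{x,y}/v_3=(x,y,1)+O(\zeta)$. Finally,
\[
\det\begin{bmatrix}0&0&1\\1&x&1\\y&z&1\end{bmatrix}=z-xy,\qquad
\det\begin{bmatrix}1&0&1\\0&1&1\\x&y&1\end{bmatrix}=1-x-y.
\]
So \eqref{eq-det}, applied to the join of an equation, bounds the error of that equation by $O(\zeta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-simulation}(2)]
Every test contains the equation $\tau+\bar\tau=1$. By Lemma \ref{lemma-arithmetic}, both $\tau'$ and $1-\bar\tau$ equal $\tau+O(\zeta)$. Hence $\mu\leq|\tau|+O(\zeta)$, and Lemma \ref{lemma-scale} gives
\[
\zeta=\delta\gamma=O(\delta)(|\tau|+\zeta).
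\]
For small $\delta$, this implies $\zeta=O(\delta)|\tau|$. So each equation of a good test has error $O(\delta)|\tau|$, which is at most $|\tau|/100$ when $\delta$ is small enough in terms of $k$. The remaining assertions are contained in Lemmas \ref{lemma-range} and \ref{lemma-scale}.
\end{proof}

\section{Proofs for the Results of Section \ref{sec-complexity}}\label{app-B}

\begin{proof}[Proof of Lemma \ref{lemma-squaring}]
Put $\xi_i=4^{-2^i}$ and $\tau=\xi_{2^\ell-1}$. Then $\xi_i\leq\frac14$ and $0<\tau\leq\xi_j\leq\xi_i^2$ for $i<j$. So the other variables of $T_{i,j}$ can be chosen in $[0,1]$.

Now let an assignment nearly satisfy $T_{i,j}$, and write $e=|\tau|/100\leq0.011$. We have $|a+b-1|\leq0.011$ and $a,b\leq1.1$, so $a,b\geq-0.111$. Hence $-0.13\leq ab\leq0.26$ and $|\xi_i|\leq0.3$. The last equation of the test gives $|\tau|\leq1.1|\xi_j|+e$, so $|\tau|\leq1.2|\xi_j|$. The third and fourth equations give
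\[
|\xi_j|\leq1.1(\xi_i^2+e)+e\leq1.1\,\xi_i^2+0.03|\xi_j|,
\]
so $|\xi_j|\leq1.5\,\xi_i^2$. In terms of $y_i=1.5|\xi_i|$, we have shown that $y_i\leq\frac12$ and $|\tau|\leq y_j\leq y_i^2$. Induction along the path completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma-robust}]
Say that a function $\phi:\{0,1\}^\ell\to\{0,\dots,2^\ell-1\}$ violates a pair $(i,j)$ if $\phi(i)\geq\phi(j)$. We claim that $\phi$ takes at least $d+1$ values if it violates at most a fraction $\beta$ of $\Pi_\ell$.

Fix $h$ and the prefix $w=(u_1,\dots,u_{h-1})$. Conditionally on these, $X=\phi(i)$ and $Y=\phi(j)$ are independent for a random member $(i,j)$ of $\Pi_\ell$. Put $\beta_w=\Pr[X\geq Y]$. There is an integer $t_w$ such that
\[
\Pr[X>t_w]\leq\sqrt{\beta_w}\quad\text{and}\quad\Pr[Y\leq t_w]\leq\sqrt{\beta_w}.
\]
This is trivial if $\beta_w=1$. Otherwise, let $t_w$ be the least integer that satisfies the first inequality. Then $\Pr[X\geq t_w]>\sqrt{\beta_w}$, and the second inequality follows from $\Pr[X\geq t_w]\Pr[Y\leq t_w]\leq\beta_w$.

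Let $I$ be uniform in $\{0,1\}^\ell$. Given $\phi(I)$ and $w=(I_1,\dots,I_{h-1})$, guess that $I_h=1$ exactly when $\phi(I)>t_w$. Let $p_h$ be the probability that this guess is wrong. By concavity of the square root, the average of $p_1,\dots,p_\ell$ is at most $\sqrt\beta\leq\frac12$. Write $\Ent$ for entropy in bits. The chain rule, Fano's inequality and the concavity of $\hh$ give
\[
\Ent(I~|~\phi(I))\leq\sum_{h=1}^\ell\hh(p_h)\leq\ell\,\hh(\sqrt\beta).
\]
Thus $\Ent(\phi(I))\geq(1-\hh(\sqrt\beta))\ell$, which proves the claim.

Given a sublist of $\Pi_\ell$, let $\phi(i)$ be the length of its longest path ending at $i$. This function violates no member of the sublist. If at most a fraction $\beta$ was deleted, the claim gives $\max\phi\geq d$. So $\Pi_\ell$ is $(\beta,d)$-robust.

Next, draw $M=\lceil2\ell2^\ell/\beta^2\rceil$ independent uniform members of $\Pi_\ell$. Suppose that $\phi$ violates more than a fraction $\beta$ of $\Pi_\ell$. By Hoeffding's inequality, it violates at most a fraction $\beta/2$ of the sample with probability at most $\exp(-M\beta^2/2)\leq\exp(-\ell2^\ell)$. There are $2^{\ell2^\ell}$ functions $\phi$, so for some sample this happens for none of them. Delete at most a fraction $\beta/2$ of this sample. The longest path function of the rest then violates at most a fraction $\beta$ of $\Pi_\ell$, and the claim applies again.
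\end{proof}

We use two standard bounds, in the following special form.

\begin{lemma}\label{lemma-RAG}
There is an absolute constant $C_0$ with the following properties. Let $g$ be a polynomial of degree at most $4$ in $\nu\geq2$ variables, with integer coefficients of absolute value at most $H$, where $H\geq2$.
\begin{enumerate}
\item \textup{(\cite[Theorem 1]{JPT})} If $g>0$ on $[-2,2]^\nu$, then $g\geq H^{-2^{C_0\nu}}$ on $[-2,2]^\nu$.
\item \textup{(\cite{BR})} If $\{g\leq0\}\subset\R^\nu$ is non-empty, then it contains a point of norm at most $H^{2^{C_0\nu}}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Let $\delta$ and $K$ be as in Theorem \ref{thm-simulation}, and let $c_0$ be as in Theorem \ref{thm-Stade}. Put
\[
\ve=\min\left\{\delta,~\frac1{200K},~\frac{1-c_0}{2K}\right\}.
\]
Consider an instance of ETR-INV with $q$ constraints. For each of its variables $X$, take a variable $x$ that stands for $X/2$. We turn each constraint into a \emph{constraint test}, with its own auxiliary variables. The test contains $h+h=1$ and $hh=f$, which say that $h=\frac12$ and $f=\frac14$. For each variable $x$ of the constraint, it contains
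\[
aa=s,\qquad bb=s',\qquad s+s'=1,\qquad hs=r',\qquad r+r'=1,\qquad rr=x,
\]
with six new variables. Over $\R$, these equations force $s\in[0,1]$, $r\in[\frac12,1]$ and $x\in[\frac14,1]$. Conversely, each $x\in[\frac14,1]$ extends to values in $[0,1]$ that satisfy them. Finally, the test contains:
\begin{itemize}
\item $x+x=1$, if the constraint is $X=1$;
\item $xy=f$, if it is $XY=1$;
\item $tz=x$, $t'z=y$ and $t+t'=1$, if it is $X+Y=Z$.
\end{itemize}
A constraint test has at most $23$ equations and $25$ variables. Real values that satisfy it give values in $[\frac12,2]$ that satisfy the constraint. Conversely, such values extend to values in $[0,1]$ that satisfy the test.

For a non-empty set $\mathcal G$ of constraint tests, let $g_{\mathcal G}$ be the sum of the squared errors of their equations. This polynomial has degree at most $4$, at most $25q$ variables, and integer coefficients of absolute value at most $207q$. By Lemma \ref{lemma-RAG}(1), there is an absolute integer constant $C\geq1$ such that
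\begin{equation}\label{eq-gap}
\text{$g_{\mathcal G}$ has a real zero whenever $g_{\mathcal G}<2^{-2^{Cq}}$ at a point with coordinates in $[-2,2]$.}
\end{equation}

Let $\ell$ be the least integer with $2^{\ell/2}-1\geq Cq$. Then $\ell4^\ell$ is polynomial in $q$. Since $\hh(\frac1{10})<\frac12$, the list $\Pi_\ell$ is $(\frac1{100},Cq)$-robust by Lemma \ref{lemma-robust}. Form a test system with two halves of equal length. The first half lists each constraint test $\ell4^\ell$ times. The second half lists $T_{i,j}$ exactly $q$ times for each member $(i,j)$ of $\Pi_\ell$. Copies of a test use the same variables. The reduction outputs the rating instance that Theorem \ref{thm-simulation} assigns to this system.

Suppose that the instance of ETR-INV is satisfiable. The two halves have no variable in common, so the system has a solution by Lemma \ref{lemma-squaring}. Hence there is an exact completion.

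Conversely, suppose that $P$ is an $\ve$-fit. If the system has $M$ tests, then $N\leq KM$, so fewer than $\ve KM$ tests fail to be good. In each half, their fraction is less than $2\ve K\leq\min\{\frac1{100},1-c_0\}$. Take the assignment given by Theorem \ref{thm-simulation}(2). It nearly satisfies the squaring tests of all but a fraction $\frac1{100}$ of $\Pi_\ell$. By robustness and Lemma \ref{lemma-squaring},
\[
|\tau|\leq2^{-2^{Cq}}.
\]
It also nearly satisfies a set $\mathcal G$ of more than $c_0q$ constraint tests. At this assignment,
\[
g_{\mathcal G}\leq23q\left(\frac{\tau}{100}\right)^2\leq q\tau^2<2^{-2^{Cq}}.
\]
By \eqref{eq-gap}, some real values satisfy all tests in $\mathcal G$ exactly. Give the value $1$ to each variable $X$ that does not occur in the corresponding constraints. We obtain an assignment in $[\frac12,2]$ that satisfies more than $c_0q$ constraints. The theorem now follows from Theorem \ref{thm-Stade} and Inequality \eqref{eq-fit}.
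\end{proof}

If $P$ is within $\delta$ of all observed entries, then all tests are good, and the argument above shows that the instance of ETR-INV is satisfiable. This proves Remark \ref{rk-no-PCP}.

\begin{proof}[Proof of Theorem \ref{thm-rank-two}]
Let $k=2$ and $\OPT\leq q$. Choose $P=[u_i\cdot v_j]$, with $u_i,v_j\in\R^2$, such that $\hat F(P)<q+\ve/4$. After a small perturbation, we may write $u_i=s_i(x_i,1)$ and $v_j=t_j(1,-y_j)$, where $s_i,t_j\neq0$ and the $m+n$ numbers $x_i,y_j$ are distinct. Then $p_{i,j}=s_it_j(x_i-y_j)$. Sort these $m+n$ numbers and write the gaps between consecutive ones as $2^{\kappa_l}$. Write $|s_i|=2^{\sigma_i}$ and $|t_j|=2^{\omega_j}$. Then
\begin{equation}\label{eq-positive}
p_{i,j}=\pm\sum_{l\in J(i,j)}2^{\sigma_i+\omega_j+\kappa_l},
\end{equation}
where the sign and the interval $J(i,j)$ depend only on the order of the numbers and on the signs of $s_i$ and $t_j$. Conversely, every order, every choice of signs and all real $\sigma_i,\omega_j,\kappa_l$ define a matrix of rank at most $2$ in this way. For $k=1$, we have $p_{i,j}=s_it_j$, and the rest of the proof applies with a single term in \eqref{eq-positive}.

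For an observed entry, $|p_{i,j}|\leq|a_{i,j}|+\sqrt{(q+\ve)/w_{i,j}}\leq2^{b_0}$, where $b_0$ is polynomial in the input length. There is no cancellation in \eqref{eq-positive}, so all its exponents are at most $b_0$. Let $b>b_0$ be an integer. For each exponent $\sigma_i+\omega_j+\kappa_l$ of an observed entry, impose a linear condition as follows. If the exponent is at most $-b$, require that it remain at most $-b$. Otherwise, require that it remain in an interval of length $2^{-2b}$ that contains its present value and has endpoints in $2^{-2b}\Z\cap[-b,b]$.

This system of linear inequalities is feasible. So it has a rational solution whose length is polynomial in $m$, $n$ and $b$. Passing to this solution changes each term of an observed entry by at most $2^{-b}$, and hence changes the entry by at most $(m+n)2^{-b}$. For a suitable $b$ that is polynomial in the input length, the new matrix satisfies $\hat F<q+\ve/2$.

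The algorithm guesses the order, the signs and the rational solution. It checks that all exponents of observed entries are at most $b$. It then evaluates $\hat F$ with error less than $\ve/4$. This takes polynomial time, because each term is at most $2^b$ and is needed only to polynomially many binary places. The algorithm accepts if the result is at most $q+3\ve/4$. We have shown that it can accept if $\OPT\leq q$. If it accepts, then the guessed matrix has rank at most $k$ and satisfies $\hat F<q+\ve$.
\end{proof}

\section{Proofs for the Results of Section \ref{sec-confinement}}\label{app-C}

\begin{proof}[Proof of Theorem \ref{thm-norm}]
Choose $0<\beta\leq\frac14$ with $\theta':=1-\hh(\sqrt\beta)>\theta$, and put $\ve=\min\{\delta,\beta/(2K)\}$. For large $\ell$, Lemma \ref{lemma-robust} gives a $(\beta/2,d)$-robust list of $M=\lceil2\ell2^\ell/\beta^2\rceil$ pairs, where $d=2^{\theta'\ell}-1$. Apply Theorem \ref{thm-simulation} to the corresponding list of squaring tests. The resulting instance has $M\leq N\leq KM$, and it has an exact completion by Lemma \ref{lemma-squaring}.

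For an $\ve$-fit $P$, fewer than $\ve KM\leq\beta M/2$ tests fail to be good. So the good tests contain a path of length at least $d$. By Theorem \ref{thm-simulation}(2) and Lemma \ref{lemma-squaring},
\[
\max_{i,j}|p_{i,j}|\geq\frac1{2|\tau|}\geq2^{2^d-1}.
\]
Since $N=O(\ell2^\ell)$ and $\theta'>\theta$, the right hand side exceeds $2^{2^{N^\theta}}$ for all large $\ell$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-upper}]
Let $q$ be the multiple of $1/r$ in $(\OPT,\OPT+1/r]$. Then $q\leq5$. The polynomial
\[
g(X,Y)=rN\big(\hat F(XY^T)-q\big),\qquad (X,Y)\in\R^{m\times k}\times\R^{n\times k},
\]
has degree $4$, at most $2kN$ variables, and integer coefficients of size $O(rN)$. It takes a negative value. By Lemma \ref{lemma-RAG}(2), $g\leq0$ at some point of norm at most $(2r)^{2^{O(kN)}}$, where the implied constant is absolute. Since $\|XY^T\|_F\leq\|X\|_F\|Y\|_F$, the matrix $P=XY^T$ has the required properties for a suitable $C_1$. If $P_\lambda$ is a minimizer of Problem \ref{prob-RWLRA} and $\lambda\leq1/(rB')$, then
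\[
\hat F(P_\lambda)\leq\hat F(P)+\lambda\|P\|_F^2\leq\OPT+2/r.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-SGD}]
At a global minimizer, the penalty is at most $\hat F(0)\leq4$. For $\lambda\geq4/B$, this gives $\|P\|_F^2\leq B$ in Problem \ref{prob-RWLRA}, and $\|X\|_F^2+\|Y\|_F^2\leq B$ for the other penalty. In both cases, no entry of $P$ exceeds $B$ in absolute value. So (1) follows from Theorem \ref{thm-norm}.

For (2), let $(i,j)$ be the sample at time $t$. Let $\mathbf b\in\R^k$ be the entrywise product of row $i$ of $U_t$ and row $j$ of $V_t$. Then $\|\mathbf b\|\leq1$, and the $(i,j)$ entry of $P_t$ is $\mathbf b^T\mathbf x_t$. Therefore
\[
\mathbf x_{t+1}=\big(I-2\eta_t(\mathbf b\mathbf b^T+\lambda I)\big)\mathbf x_t+2\eta_ta_{i,j}\mathbf b.
\]
The matrix on the right is symmetric, and its eigenvalues lie in $[-1,1]$ because $\eta_t\leq1/(1+\lambda)$. Since $|a_{i,j}|\leq2$, we obtain
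\[
\|P_T\|_F=\|\mathbf x_T\|\leq\|\mathbf x_0\|+4\sum_{t=0}^{T-1}\eta_t.
\]
If $\hat F(P_T)<\ve^3$, then the left hand side exceeds $B$ by Theorem \ref{thm-norm}. The first bound on $T$ follows from $\eta_t\leq1$. Our instances contain an observed entry equal to $-2$, so the step sizes \eqref{eq-steps} satisfy $4\eta_t\leq1/((1+\lambda)(t+1))$. For these step sizes, $4\sum_{t<T}\eta_t\leq1+\ln T$, which gives the second bound.
\end{proof}

\end{document}
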